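# The Worst Graph Unties the Layers: Optimal Robustness Bounds for GCNs and Their Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ennadir, Lutzeyer, Vazirgiannis and Bergou relate the adversarial risk of a Graph Convolutional Network (GCN) to its initialization through a product of weight norms. For every choice of weights, we determine the best bound on feature attacks that holds on all graphs. It is the largest norm of a product of layer Jacobians evaluated at independently chosen points. The lower bound comes from a graph that steers each layer separately. We then evaluate this constant at initialization. For wide tanh networks with Gaussian weights of scale $\sigma$, the risk grows by a factor $\sigma$ per layer on graphs of bounded degree, but by a factor between $1.11\sigma$ and $1.72\sigma$ on the worst graph. The lower bound survives a number of training epochs proportional to the input dimension. With orthogonal weights the factor is exactly $\sigma$, and with Gaussian weights and ReLU it is exactly $\sigma/\sqrt2$.

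## 1 Introduction

GCNs [10] are a standard tool for node classification, and small changes to the node features can alter their predictions. Most guarantees against such attacks multiply the norms of the weight matrices. Ennadir et al. [6] used a guarantee of this kind to connect robustness with initialization. For $T$ layers, an attack budget $\epsilon$ and $t$ epochs of gradient descent, they bound the adversarial risk by

$$\gamma=\epsilon\prod_{\ell=1}^T\Big(2^t\|W_\ell(0)\|+2^{t+1}\|W_\ell^*\|\Big)\sum_u\hat w_u .$$

Here $W^*$ is the limit of training and $\hat w_u$ is a normalized count of the walks from node $u$. Their proof passes through the estimate $\epsilon\prod_\ell\|W_\ell(t)\|\sum_u\hat w_u$ of [1].

An upper bound cannot show that one initialization is less robust than another. We therefore ask for the smallest function of the weights that bounds the risk on every graph, and for its size under common initializations. Our contributions are the following.

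- We determine this function exactly, for all weights and budgets, for tanh, ReLU and leaky ReLU (Theorem 3).
- We prove that a Gaussian-initialized tanh GCN is exponentially less robust on its worst graph than on any graph of bounded degree. The lower bound holds for all generic weights in a large ball around the initialization, whatever optimizer produced them (Theorem 5).
- We show that orthogonal initialization avoids this loss, and that no rotation-invariant initialization with a spread of singular values does (Theorem 7). ReLU also avoids it when the width is much larger than the input dimension (Theorem 8).

The resulting growth factors per layer, for networks much wider than their input, are:

| Model | Bounded degree | All graphs | Product of norms |
|---|---|---|---|
| tanh, Gaussian | $\sigma$ | in $[1.11\sigma,\ 1.72\sigma]$ | $2\sigma$ |
| tanh, orthogonal | $\sigma$ | $\sigma$ | $\sigma$ |
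| ReLU, Gaussian | $\sigma/\sqrt2$ | $\sigma/\sqrt2$ | $2\sigma$ |

## 2 Related Work

**Robustness Bounds for Graph Networks.** The bounds of [1, 6] and the recent structural bounds of [7] are upper bounds built from products of norms. Juvina et al. [9] obtain tight Lipschitz constants under nonnegativity assumptions on the weights, which exclude the usual initializations.

**Lipschitz Constants.** For a multilayer perceptron (MLP), maximizing the Jacobian norm over independent activation patterns gives an upper bound on the Lipschitz constant. This quantity was studied by Scaman and Virmaux [13] and by Combettes and Pesquet [4]. Wang, Prakriya and Jha [17] call it the *formal* global Lipschitz constant, because the maximizing patterns need not occur at any input. The upper bound in Theorem 3 adapts this idea to message passing.

**Weight Initialization.** Pennington et al. [12] show that the variance of the Jacobian spectrum grows linearly with depth under critical Gaussian initialization, and that orthogonal weights can prevent this. Dirksen et al. [5] estimate Lipschitz constants of random ReLU MLPs. The effect of initialization on the robustness of trained MLPs is studied in [11, 16, 18].

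To our knowledge, the optimal constant over graphs was not known for weights of arbitrary sign. The exponential gap between Gaussian and orthogonal initialization of equal variance also appears to be new.

## 3 Graph Adversarial Robustness

### 3.1 Preliminaries

Graphs are finite, simple and undirected, with no isolated nodes. The normalized adjacency matrix $\widehat A_{uv}=A_{uv}/\sqrt{\deg u\,\deg v}$ is nonnegative and satisfies $\|\widehat A\|\le1$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A *mask* is a diagonal matrix with entries in $[0,1]$.

**GCNs.** Let $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$ and $\Phi_\ell(a)=\phi(W_\ell a)$, where $\phi$ acts coordinatewise. Starting from the features $h_u^0=x_u$, the network computes aggregates and states

$$a_u^{\ell}=\sum_v\widehat A_{uv}h_v^{\ell},\qquad h_u^{\ell+1}=\Phi_{\ell+1}(a_u^{\ell}).$$

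The output $f(A,X)$ has rows $h_u^T$. This is the model of [6], written with column vectors.

**Problem Setup.** The activation is of one of two types:

- **(O)** $\phi$ is odd, $C^1$ and 1-Lipschitz, as tanh is.
- **(H)** $\phi(s)=\max(s,\alpha s)$ with $0\le\alpha<1$, that is, ReLU or leaky ReLU.

### 3.2 Adversarial Robustness for Graph Neural Networks

We consider feature attacks with the node ordering fixed, and set

$$\mathcal R_\epsilon(A,X)=\sup_{\|\tilde X-X\|_F\le\epsilon}\|f(A,\tilde X)-f(A,X)\|_F .$$

We define $\mathcal R^{\rm sp}_\epsilon$ in the same way with spectral norms, which are the matrix norms of [6].

**Definition 1.** The *optimal robustness bounds* of $f$ are $\gamma^\star=\sup_{A,X}\mathcal R_\epsilon(A,X)$ and $\gamma^\star_{\rm sp}=\sup_{A,X}\mathcal R^{\rm sp}_\epsilon(A,X)$.

In the terminology of [6], each is the least $\gamma$ for which $f$ is $(\epsilon,\gamma)$-robust under every data distribution.

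## 4 On the Effect of the Graph

Aggregation forms nonnegative combinations. The states and aggregates of layer $\ell$ therefore lie in the convex cone $K_\ell$ defined by

$$K_0=\mathbb R^{d_0},\qquad K_\ell=\operatorname{cone}\Phi_\ell(K_{\ell-1}).$$

Let $V_\ell$ be the span of $K_\ell$ and $\operatorname{ri}K_\ell$ its interior in $V_\ell$. In case (O), induction gives $K_\ell=V_\ell$.

Call $a\in\operatorname{ri}K_{\ell-1}$ *regular* if the restriction of $\Phi_\ell$ to $V_{\ell-1}$ is $C^1$ near $a$. Write $J_\ell(a):V_{\ell-1}\to V_\ell$ for its differential there. Every point of $\operatorname{ri}K_{\ell-1}$ outside finitely many hyperplanes of $V_{\ell-1}$ is regular.

**Definition 2.** Let $\mathcal M$ be the set of products $J_T(a_{T-1})\cdots J_1(a_0)$, where each $a_\ell$ is an arbitrary regular point of $K_\ell$. Set

$$\theta(W)=\sup_{M\in\mathcal M}\|M\|,\qquad \theta_{\rm sp}(W)^2=\sup\sum_k\langle y,M_kv_k\rangle^2 .$$

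The second supremum is over unit vectors $y$ and finite families with $M_k\in\mathcal M$ and $\sum_kv_kv_k^\top\preceq I$.

Taking traces gives $\theta\le\theta_{\rm sp}\le\sqrt{d_0}\,\theta$, so the two constants have the same growth in depth. In an MLP, the points $a_\ell$ are tied together by $a_\ell=\Phi_\ell(a_{\ell-1})$. Our main result says that a graph can remove this constraint entirely.

**Theorem 3.** *For every activation of type (O) or (H), all weights $W$ and every $\epsilon>0$,*

$$\gamma^\star=\epsilon\,\theta(W),\qquad \gamma^\star_{\rm sp}=\epsilon\,\theta_{\rm sp}(W).$$

*The first supremum is approached by connected graphs whose feature vectors have norm at most one.*

The proof is in Appendix A. The attack travels through a large clique, to whose nodes we attach trees. Each tree is silent until a prescribed layer and then delivers a prescribed vector. Under symmetric normalization, $O(\sqrt N)$ trees can move the state of a node of degree $N$ by a constant, while absorbing a vanishing share of the attack.

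For example, take ReLU with $W_1=(1,-1)^\top$, $W_2=\begin{pmatrix}1&0\\1&-1\end{pmatrix}$ and $W_3=(1,-1)$. The MLP with these weights is identically zero. The points $a_0=1$, $a_1=(1,2)$ and $a_2=(2,1)$ show that the GCN has $\gamma^\star\ge\epsilon$.

For tanh, the cones are usually the whole space. Call $W$ *nondegenerate* if the rows of $W_1$ are nonzero and distinct up to sign, and $W_2,\dots,W_T$ have full row rank.

**Corollary 4.** *Let $\phi=\tanh$ and let $W$ be nondegenerate. Then, with maxima over masks,*

$$\max\|W_TD_{T-1}\cdots D_2W_2W_1\|\ \le\ \theta(W)\ \le\ \max\|W_TD_{T-1}\cdots D_2W_2D_1W_1\| .$$

*The second inequality is an equality if $W_1$ also has full row rank.*

In that case the formal Lipschitz constant, which is only a relaxation for an MLP, is the true worst-case constant of the GCN.

## 5 On the Effect of Initialization

Let $d_0=d\le m$ and $d_1=\dots=d_T=m$. *Gaussian initialization* draws all weights independently from $\mathcal N(0,\sigma^2/m)$. Limits are taken in probability as $m\to\infty$, with $T$ and $\sigma>0$ fixed.

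**Theorem 5.** *Let $\phi=\tanh$ and $T\ge3$, and let $W$ have Gaussian initialization.*

*(a) If $d=o(m)$ and $\Delta\ge1$ is fixed, the supremum of $\mathcal R_\epsilon$ over all graphs of maximum degree at most $\Delta$ and all features tends to $\epsilon\sigma^T$.*

*(b) There is $\delta=\delta(T)>0$ such that, with probability tending to one, every nondegenerate $W'$ with $\max_\ell\|W'_\ell-W_\ell\|_F\le\delta\sigma\sqrt d$ satisfies*

$$\theta(W')\ge1.11^{\,T-2}\sigma^T .$$

*(c) For all $d\le m$, we have $\mathbb E\,\theta(W)\le5\,(1.72\,\sigma)^T$.*

Parts (b) and (c) are proved in Appendix B, and part (a) in Appendix D. For $0.91\le\sigma<1$, the same network contracts exponentially on all graphs of bounded degree and expands exponentially on its worst graph.

Since $\|W_\ell\|\to2\sigma$ for square layers, part (c) improves on the product of norms exponentially in the depth. Part (b) limits any further improvement. It allows $W'$ to depend arbitrarily on $W$, so it also applies to trained weights.

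**Corollary 6.** *In the setting of Theorem 5, run gradient descent from $W(0)=W$ with step $\eta<1/L$ on a loss $\mathcal L\ge0$ that is $L$-smooth in the Euclidean norm of all weights. With probability tending to one,*

$$\gamma^\star_{\rm sp}\ge\gamma^\star\ge\epsilon\,1.11^{\,T-2}\sigma^T$$

*at every epoch $t$ with $2\eta t\,\mathcal L(W(0))\le\delta^2\sigma^2d$.*

**Extending the Results to Other Initializations.** Let $d=m$ and $W_\ell=O_\ell SO'_\ell$, where the $O_\ell,O'_\ell$ are independent Haar orthogonal matrices. The matrix $S$ is deterministic, diagonal and positive definite. We assume

$$\|S\|=O(1),\qquad \tfrac1m\operatorname{tr}S^2\to\sigma^2,\qquad\tfrac1m\operatorname{tr}S^4\to\sigma^4(1+\omega).$$

Thus $\omega\ge0$ measures the spread of the singular values.

**Theorem 7.** *Let $\phi=\tanh$. If $S=\sigma I$, then $\theta(W)=\sigma^T$. If $\omega>0$ and $k=\lceil26/\omega\rceil$, then*

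$$\theta(W)\ge(1-o(1))\,e^{\lfloor T/k\rfloor/2}\sigma^T .$$

The proof is in Appendix C. At equal variance, every fixed spread is exponentially worse than orthogonal initialization.

## 6 Generalization to Other Models

ReLU states are nonnegative, so neighbors cannot cancel one another. When the width is much larger than the input dimension, this keeps the cones $K_\ell$ small.

**Theorem 8.** *For ReLU with Gaussian initialization and $d=o(m)$, we have $\theta(W)\to(\sigma/\sqrt2)^T$. The same limit is attained on a single edge.*

The proof is in Appendix D. At the Kaiming scale $\sigma=\sqrt2$, the network is $(1+o(1))$-Lipschitz on all graphs simultaneously, although the product of norms grows by $2\sqrt2$ per layer.

For leaky ReLU with non-increasing widths, one small graph is nearly the worst case for all full-rank weights. Let $G_N$ be a clique on $N+1$ nodes with a pendant path of $T-1$ further nodes.

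**Proposition 9.** *For leaky ReLU with $\alpha>0$ and weights of full row rank,*

$$\sup_X\mathcal R_\epsilon(G_N,X)\ge(1-2T/N)\,\epsilon\,\theta(W).$$

The proof is in Appendix E. In particular, a fixed graph on $5T$ nodes achieves half of the optimal bound.

## 7 Conclusion & Limitations

We determined the best graph-independent bound on feature attacks for each choice of GCN weights. It yields lower bounds that separate initializations of equal variance, and for Gaussian weights the lower bound persists during training.

For tanh, our extremal graphs depend on the weights and we do not bound their size. Theorem 5(a) shows that they need large degrees when $d=o(m)$. We have not determined the exact Gaussian growth factor within $[1.11\sigma,1.72\sigma]$, and we do not treat structural attacks.

# Supplementary Material

## A Proof of Theorem 3 and Corollary 4

Tildes denote quantities computed from the attacked features.

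### A.1 Upper bound

Given a seminorm $\nu_T$ on $V_T$, define seminorms on the earlier spaces by

$$\nu_{\ell-1}(v)=\sup_{a\text{ regular}}\nu_\ell(J_\ell(a)v).$$

Then $\nu_0(v)=\sup_{M\in\mathcal M}\nu_T(Mv)$. For $a,b\in K_{\ell-1}$ we have

$$\nu_\ell(\Phi_\ell(a)-\Phi_\ell(b))\le\nu_{\ell-1}(a-b).$$

Indeed, if $a\in\operatorname{ri}K_{\ell-1}$ avoids the exceptional hyperplanes, all but finitely many points of the segment $[a,b]$ are regular, and we integrate along it. Such points $a$ are dense in $K_{\ell-1}$, so the general case follows by continuity.

Put $\xi_u^\ell=\tilde h_u^\ell-h_u^\ell$. The inequality above gives $\nu_\ell(\xi^\ell_u)\le\sum_v\widehat A_{uv}\nu_{\ell-1}(\xi_v^{\ell-1})$. Since $\|\widehat A\|\le1$,

$$\sum_u\nu_T(\xi_u^T)^2\le\sum_u\sup_{M\in\mathcal M}\nu_T(M\xi_u^0)^2 .$$

The choice $\nu_T=\|\cdot\|$ gives $\gamma^\star\le\epsilon\theta$. A spectral budget means $\sum_u\xi^0_u(\xi_u^0)^\top\preceq\epsilon^2I$. Hence the choices $\nu_T=|\langle y,\cdot\rangle|$ with $\|y\|=1$ give $\gamma^\star_{\rm sp}\le\epsilon\theta_{\rm sp}$.

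### A.2 Lower bound

A *gadget* is a finite rooted tree with features of norm at most one. Its root has one additional *loose edge*, which counts towards its degree and carries the zero vector. We run the GCN on the gadget and define its *signal* at layer $\ell$ as

$$s^\ell=h^\ell_{\rm root}/\sqrt{\deg({\rm root})}\in K_\ell .$$

A gadget has *delay* $\ell$ if all nodes at distance less than $\ell$ from the root have zero features. Since $\phi(0)=0$, such a gadget has $s^i=0$ for $i<\ell$.

**Step 1: available signals.** Let $C_\ell$ be the convex cone generated by the layer-$\ell$ signals of gadgets of delay $\ell$. We show by induction that $C_\ell$ is dense in $K_\ell$.

Single nodes give $C_0=K_0$. Now let $a=\sum_j\lambda_js_j^\ell\in C_\ell$, with $\lambda_j\ge0$. For large $N$, create a root with zero features and attach $\lfloor\lambda_j\sqrt N\rfloor$ copies of gadget $j$ by their loose edges. Add leaves with zero features until the root has degree $N$, counting its own loose edge.

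The new gadget has delay $\ell+1$. Its root has state zero through layer $\ell$. Up to that layer, the attached gadgets therefore evolve as they do in isolation, and the added leaves stay at zero. The aggregate of the root at layer $\ell$ is

$$\sum_j\frac{\lfloor\lambda_j\sqrt N\rfloor}{\sqrt N}\,s_j^\ell\ \longrightarrow\ a .$$

Hence $\sqrt N s^{\ell+1}\to\Phi_{\ell+1}(a)$. The closed convex cone $\overline{C_{\ell+1}}$ thus contains $\Phi_{\ell+1}(C_\ell)$. By continuity it contains $\Phi_{\ell+1}(K_\ell)$, and so it contains $K_{\ell+1}$.

Convex sets with the same closure have the same relative interior. We conclude that

$$\operatorname{ri}K_\ell\subseteq C_\ell. \tag{1}$$

**Step 2: choosing the gadgets.** Fix $M=J_T(a_{T-1})\cdots J_1(a_0)\in\mathcal M$. In case (H), multiplying any $a_\ell$ by a positive scalar preserves both regularity and $M$. Allowing such rescalings, we find finitely many gadgets and coefficients $\lambda_j\ge0$ with

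$$a_\ell=b_\ell+\sum_j\lambda_js_j^\ell\quad(0\le\ell<T),\qquad\text{where } b_0=0,\quad b_\ell=\Phi_\ell(a_{\ell-1}). \tag{2}$$

Suppose (2) holds at the layers before $\ell$. Let $p\in K_\ell$ be its right-hand side at layer $\ell$, using the gadgets chosen so far.

- In case (O), $a_\ell-p\in V_\ell=\operatorname{ri}K_\ell$.
- In case (H), $a_\ell-p/R\in\operatorname{ri}K_\ell$ for large $R$. We replace $a_\ell$ by $Ra_\ell$, after which $a_\ell-p\in\operatorname{ri}K_\ell$.

By (1), further gadgets of delay $\ell$ supply $a_\ell-p$. They are silent at earlier layers, so the earlier equations remain true.

**Step 3: the graph.** Keep these gadgets fixed. Take a clique on $N$ nodes with zero features, and attach to each of its nodes $k_j=\lfloor\lambda_j\sqrt N\rfloor$ private copies of gadget $j$. The clique nodes have degree $N'=N+O(\sqrt N)$. Given $v\in\mathbb R^{d_0}$, the attack changes the features of every clique node to $v/\sqrt N$. Its Frobenius norm is $\|v\|$.

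By symmetry, the clique nodes share a state $h^\ell$ and an aggregate

$$a^\ell=\frac{N-1}{N'}\,h^\ell+\sum_j\frac{k_j}{\sqrt{N'}}\,s^\ell_{j,N},$$

where $s_{j,N}^\ell$ is the signal of an attached copy of gadget $j$. The same formula holds under attack. A gadget sees the clique only through the vectors $h^i/\sqrt{N'}$. Since $\phi$ is Lipschitz, there is $C$ independent of $N$ with

$$\|s^\ell_{j,N}-s_j^\ell\|\le\frac C{\sqrt N}\sum_{i<\ell}\|h^i\|,\qquad \|\tilde s^\ell_{j,N}-s^\ell_{j,N}\|\le\frac C{\sqrt N}\sum_{i<\ell}\|\tilde h^i-h^i\|. \tag{3}$$

Put $v_0=v$ and $v_{\ell+1}=J_{\ell+1}(a_\ell)v_\ell$. We claim that, as $N\to\infty$,

$$h^\ell\to b_\ell,\qquad\sqrt N(\tilde h^\ell-h^\ell)\to v_\ell .$$

This holds for $\ell=0$. If it holds through layer $\ell$, then (2) and (3) give $a^\ell\to a_\ell$ and $\sqrt N(\tilde a^\ell-a^\ell)\to v_\ell$. Both aggregates lie in $V_\ell$, on which $\Phi_{\ell+1}$ is $C^1$ near $a_\ell$. The claim follows at layer $\ell+1$.

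Each of the $N$ clique outputs therefore changes by $(Mv+o(1))/\sqrt N$. Taking the supremum over $M$ and $\|v\|=\epsilon$ gives $\gamma^\star\ge\epsilon\theta$.

For the spectral norm, take $y$ and $(M_k,v_k)$ as in Definition 2, and form the disjoint union of the graphs built for $(M_k,\epsilon v_k)$. The attack satisfies

$$(\tilde X-X)^\top(\tilde X-X)=\epsilon^2\sum_kv_kv_k^\top\preceq\epsilon^2I .$$

The output difference applied to $y$ has squared norm at least $\epsilon^2\sum_k\langle y,M_kv_k\rangle^2-o(1)$. Hence $\gamma^\star_{\rm sp}\ge\epsilon\theta_{\rm sp}$. ∎

### A.3 Proof of Corollary 4

Let $w_i$ be the rows of $W_1$. The functions $\tanh\langle w_i,\cdot\rangle$ are linearly independent [14]. To see this, choose $x$ so that the numbers $c_i=\langle w_i,x\rangle$ have distinct nonzero squares. All odd Taylor coefficients of tanh are nonzero. A relation $\sum_i\beta_i\tanh(c_is)\equiv0$ therefore gives $\sum_i\beta_ic_i^{2k+1}=0$ for all $k\ge0$, and Vandermonde's determinant forces $\beta=0$.

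Thus $K_1=\mathbb R^{d_1}$. Full row rank then gives $K_\ell=\mathbb R^{d_\ell}$ for every $\ell$.

Whenever $W_\ell$ has full row rank, $J_\ell$ ranges over all $DW_\ell$ with diagonal entries of $D$ in $(0,1]$. In every case $J_\ell(0)=W_\ell$, and each $J_\ell(a)$ is a mask times $W_\ell$. The last mask cannot increase the norm. All three assertions follow. ∎

## B Proof of Theorem 5(b, c) and Corollary 6

The Gaussian weights are almost surely nondegenerate. Both bounds in Corollary 4 are homogeneous in the weights, so we may take $\sigma=1$.

### B.1 Part (b)

**Step 1: a mask that gains a constant factor.** Let $Z,Y$ be independent standard normal variables. For $\rho:\mathbb R^2\to[0,1]$, set

$$p=\mathbb E[\rho(Z,Y) Z^2],\quad q=\mathbb E[\rho(Z,Y) ZY],\quad r=\mathbb E[\rho(Z,Y)^2Z^2],\quad\kappa^2=r+2pq+q^2 .$$

First let $\rho$ be the indicator of $\{z(y+z/\sqrt3)>0\}$. This set consists of the polar angles in $(-\pi/6,\pi/2)$ and their antipodes, so

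$$p=r=\frac23+\frac{\sqrt3}{4\pi},\qquad q=\frac3{4\pi},\qquad\kappa=1.1160\ldots$$

By dominated convergence, we can fix a Lipschitz, compactly supported $\rho$ with $\rho(-z,-y)=\rho(z,y)$ and $\kappa>1.115$. The function $(z,y)\mapsto\rho(z,y)z$ is then Lipschitz.

For a unit vector $x\in\mathbb R^d$, put $z_2=\sqrt m\,W_2W_1x$. For $2\le\ell<T$, define

$$y_\ell=W_{\ell+1}^\top W_{\ell+1}z_\ell-z_\ell,\qquad D_\ell(x)=\operatorname{diag}\big(\rho(z_{\ell,i},y_{\ell,i})\big)_i,\qquad z_{\ell+1}=\kappa^{-1}W_{\ell+1}D_\ell(x)z_\ell .$$

We claim that each $z_\ell$ has a rotation-invariant law and satisfies $\|z_\ell\|^2/m\to1$. This is clear for $\ell=2$. For the induction step, write $z,y,D,W$ for $z_\ell,y_\ell,D_\ell,W_{\ell+1}$, and note that $z$ is independent of $W$. The mask depends on $W$ only through $W^\top W$, so $WDz$ has a rotation-invariant law.

To compute its norm we use Gaussian conditioning, as in [2]. Put

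$$\hat z=z/\|z\|,\qquad P=I-\hat z\hat z^\top,\qquad b=\|W\hat z\|,\qquad e=W\hat z/b .$$

Given $z$ and $W\hat z$, we can write

$$W=b\,e\hat z^\top+m^{-1/2}e(Pg)^\top+(I-ee^\top)\overline WP,$$

where $g\sim\mathcal N(0,I_m)$ and the copy $\overline W$ of $W$ are independent of each other and of $(z,W\hat z)$. Hence

$$W^\top Wz=b^2z+b\,\frac{\|z\|}{\sqrt m}\,Pg .$$

In particular, $D$ does not depend on $\overline W$. Since $b\to1$, we also have $\|y-g\|=o(\sqrt m)$. By rotation invariance, $z$ can be coupled within $o(\sqrt m)$ of a standard Gaussian vector independent of $g$. The law of large numbers gives

$$\langle z,Dz\rangle/m\to p,\qquad\langle Pg,Dz\rangle/m\to q,\qquad\|Dz\|^2/m\to r .$$

The component of $WDz$ along $e$ is therefore $\sqrt m\,(p+q+o(1))$. The orthogonal component has squared norm $(1+o(1))\|PDz\|^2=m(r-p^2+o(1))$. Thus $\|WDz\|^2/m\to\kappa^2$, which proves the claim.

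**Step 2: a sphere of good directions.** Put $F(x)=\|z_T\|/\sqrt m$, whose law does not depend on $x$. The event $\Omega=\{\max_\ell\|W_\ell\|\le3\}$ has probability at least $1-Te^{-m/2}$.

On $\Omega$, the recursion consists of multiplications by bounded matrices and coordinatewise Lipschitz maps, and all its vectors have norm $O(\sqrt m)$. So $F$ is $C$-Lipschitz in $x$ and in the weights (in Frobenius norm), with $C=C(T)\ge1$.

Extend $F$ from $\Omega$ to a $C$-Lipschitz function of all weights. Its median tends to one by Step 1. With $\tau=10^{-3}$, Gaussian concentration gives $c=c(T)>0$ such that

$$\mathbb P(F(x)<1-\tau)\le e^{-cm}\qquad\text{for large }m.$$

Let $\Sigma$ be the unit sphere of the first $k=\lceil\beta d\rceil$ coordinates. For small $\beta=\beta(T)\in(0,1)$ and large $m$, it has a $\tau/C$-net of size at most $(3C/\tau)^k\le e^{cm/2}$. With probability tending to one, $\Omega$ therefore holds and

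$$\|W_TD_{T-1}(x)\cdots D_2(x)W_2W_1x\|\ge(1-2\tau)\kappa^{T-2}\qquad\text{for all }x\in\Sigma. \tag{4}$$

**Step 3: avoiding the change of weights.** Fix such a $W$ and any $W'$ as in the statement. Split the singular values of $W_\ell'-W_\ell$ at $\sqrt\delta$. This gives

$$W'_\ell=W_\ell+E_\ell+R_\ell,\qquad\|E_\ell\|\le\sqrt\delta,\qquad\operatorname{rank}R_\ell\le\delta d .$$

Keep the masks $D_\ell(x)$ computed from $W$, and put $D_1=D_T=I$. Define

$$u_1(x)=x,\qquad u_{\ell+1}(x)=D_\ell(x)(W_\ell+E_\ell)u_\ell(x).$$

By induction, the $z_\ell$ are odd in $x$ and the masks are even, and both are continuous. Hence $x\mapsto(R_\ell u_\ell(x))_{\ell\le T}$ is an odd continuous map from $\Sigma$ to a space of dimension at most $T\delta d$.

If $T\delta<\beta$, this dimension is at most $k-1$. The Borsuk–Ulam theorem then gives $x\in\Sigma$ with $R_\ell u_\ell(x)=0$ for all $\ell$. (If $k=1$, all the $R_\ell$ vanish.) For this $x$,

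$$W'_TD_{T-1}(x)\cdots D_2(x)W'_2W'_1x=u_{T+1}(x).$$

This vector differs from the one in (4) by at most $(3+\sqrt\delta)^T-3^T$, which is at most $\tau$ for small $\delta$. Corollary 4 now yields

$$\theta(W')\ge0.998\cdot1.115^{\,T-2}-0.001\ge1.11^{\,T-2}.\qquad∎$$

### B.2 Part (c)

By convexity in each mask, $\theta\le\max\|D_TW_T\cdots D_1W_1\|$, where the masks have entries in $\{0,1\}$.

Let $n=m\log3$ and $s=3/8$, so that $\mathbb Ee^{sZ^2}=2$. For $y\ge0$ we have $y^n\le(n/(es))^ne^{sy}$. Apply this to $y=m\|DW_\ell x\|^2$ for a fixed unit vector $x$, and sum over the $2^m$ masks:

$$\sum_D\mathbb E\|DW_\ell x\|^{2n}\le\Big(\frac{n}{esm}\Big)^n(1+2)^m=\Big(\frac83\log3\Big)^n\le1.72^{2n}.$$

Use this bound layer by layer, conditioning on the earlier layers, and sum over a $1/2$-net of the input sphere of size at most $5^m$. We obtain $\mathbb E\theta^{2n}\le2^{2n}5^m1.72^{2nT}$. Jensen's inequality finishes the proof, since $2\cdot5^{1/(2\log3)}<5$. ∎

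### B.3 Proof of Corollary 6

Here $\sigma$ is arbitrary. The descent lemma gives $\sum_{i<t}\|\nabla\mathcal L(W(i))\|_F^2\le2\mathcal L(W(0))/\eta$. By Cauchy–Schwarz,

$$\|W(t)-W(0)\|_F^2\le2\eta t\,\mathcal L(W(0))\le\delta^2\sigma^2d .$$

A gradient step multiplies distances by at least $1-\eta L>0$. Its inverse is therefore Lipschitz, so preimages of null sets are null. Degenerate weights form a null set and $W(0)$ has a density. Hence almost surely every $W(t)$ is nondegenerate, and Theorems 5(b) and 3 apply. ∎

## C Proof of Theorem 7

If $S=\sigma I$, then $\|W_T\cdots W_1\|=\prod_\ell\|W_\ell\|=\sigma^T$, and $\theta$ lies between these two quantities.

Let $\omega>0$. By Corollary 4, we may choose all masks freely and take $\sigma=1$. Write $\overline{\rm tr}=\frac1m\operatorname{tr}$. We use asymptotic freeness [3] in the following form. If $P,Q$ are symmetric with bounded norms and $Q'$ is an independent Haar conjugate of $Q$, then, up to $o(1)$ in probability,

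$$\overline{\rm tr}(PQ')=\overline{\rm tr}P\ \overline{\rm tr}Q,\qquad \overline{\rm tr}(PQ'PQ')=\overline{\rm tr}(P^2)(\overline{\rm tr}Q)^2+(\overline{\rm tr}P)^2\,\overline{\rm tr}(Q^2)-(\overline{\rm tr}P\ \overline{\rm tr}Q)^2 .$$

By induction, a product $B$ of $j$ layers satisfies $\overline{\rm tr}(B^\top B)\to1$ and $\overline{\rm tr}((B^\top B)^2)\to1+j\omega$, as in [12]. Hence $\|B\|^2\ge1+j\omega-o(1)$. This settles the case $T<k$.

Otherwise, split the layers into $n=\lfloor T/k\rfloor$ consecutive blocks of length at least $k$. Their products $B_1,\dots,B_n$ satisfy $\|B_j\|^2\ge27-o(1)$. Write $B_j=OC_jO'$, where $O,O'$ are its outermost Haar factors. Let $w_j$ be $O'^\top$ applied to a top right singular vector of $C_j$. Then $w_j$ is a top right singular vector of $B_j$, is uniform on the sphere, and does not depend on $O$.

Put $z_1=B_1w_1$ and $z_{j+1}=B_{j+1}D_jz_j$, where $D_j$ keeps the coordinates in which $w_{j+1}$ and $z_j$ have the same sign. The leftmost Haar factor of $B_j$ makes the direction of $z_j$ uniform, and $z_j$ is independent of $w_{j+1}$. The law of large numbers gives

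$$\frac{\langle w_{j+1},D_jz_j\rangle}{\|z_j\|}\to\mathbb E(ZY)_+=\frac1\pi ,$$

an alignment factor that also appears in [13]. Therefore $\|z_{j+1}\|\ge(\sqrt{27}/\pi-o(1))\|z_j\|$. Since $\sqrt{27}/\pi>e^{1/2}$, we conclude that $\theta\ge\|z_n\|\ge(1-o(1))e^{n/2}$. ∎

## D Proof of Theorems 5(a) and 8

We track the complexity of sets through the layers, in the spirit of [8]. Call a sequence of random sets *thin* if both of the following hold:

- With probability tending to one, the sets lie in a ball of fixed radius about the origin.
- For each $\tau>0$, their covering numbers satisfy $\log\mathsf N(\cdot,\tau)=o(m)$ in probability.

The unit sphere of $\mathbb R^d$ is thin when $d=o(m)$. Thinness is preserved by finite products and by bounded $O(1)$-Lipschitz maps. A set that, for every $\tau>0$, lies within distance $\tau$ of a thin set with probability tending to one is also thin.

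**Fact 1.** *The convex hull of a thin set $\mathcal S\subset\mathbb R^m$ is thin.*

The Gaussian width satisfies $w(\mathcal S)\le\tau\sqrt m+O(\sqrt{\log\mathsf N(\mathcal S,\tau)})$ for every $\tau$, so it is $o(\sqrt m)$. The convex hull has the same width. Sudakov's inequality $\tau\sqrt{\log\mathsf N(\cdot,\tau)}\le Cw(\cdot)$ [15] gives the claim.

**Fact 2.** *Let $\mathcal S$ be a thin set of pairs $(a,u)$ that is independent of $W_\ell$. Let $\psi:\mathbb R^2\to\mathbb R$ be Lipschitz, and define coordinatewise*

$$\Psi(a,u)=m^{-1/2}\psi(\sqrt mW_\ell a,\sqrt mW_\ell u).$$

*Then $\Psi(\mathcal S)$ is thin and, uniformly on $\mathcal S$,*

$$\|\Psi(a,u)\|^2=\mathbb E\,\psi(\langle g,a\rangle,\langle g,u\rangle)^2+o(1),\qquad g\sim\mathcal N(0,\sigma^2I).$$

On the event $\|W_\ell\|\le3\sigma$, the map $\Psi$ and both sides of the comparison are $O(1)$-Lipschitz on bounded sets. At a fixed point, $\|\Psi\|^2$ is an average of $m$ independent subexponential variables. Bernstein's inequality and a union bound over a net of size $e^{o(m)}$ prove the fact.

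### D.1 Proof of Theorem 5(a)

Let $H_\ell$ be the set of vectors $h_u^\ell/\sqrt m$ that occur on graphs of maximum degree at most $\Delta$. It depends only on $W_1,\dots,W_\ell$.

To see that $H_1$ is thin, divide $[-1,1]$ into $k$ intervals of length at most $\tau$. The intervals containing the coordinates of $\tanh(W_1a)$ are determined by the membership of $a$ in at most $km$ half-spaces of $\mathbb R^d$. There are at most $(ekm/d)^d=e^{o(m)}$ such patterns. Next, $H_{\ell+1}$ lies in an $O(1)$-Lipschitz image of $[0,1]^\Delta\times H_\ell^\Delta$. Hence every $H_\ell$ is thin.

Since $\tanh'=1-\tanh^2$, the masks that occur at layer $\ell$ are $D(h)=\operatorname{diag}(1-mh_i^2)$ with $h\in H_\ell$. Let $U_0$ be the unit sphere of $\mathbb R^d$, and set

$$U_\ell=\{D(h)W_\ell u:\ h\in H_\ell,\ u\in U_{\ell-1}\}.$$

Suppose $U_{\ell-1}$ is thin. It is independent of $W_\ell$, so Fact 2 with $\psi(s,t)=t$ gives $\|W_\ell u\|=\sigma\|u\|+o(1)$ uniformly.

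Fact 2 with $\psi(s,t)=(|t|-R)_+$ shows that clipping the coordinates of $W_\ell u$ at $\pm R/\sqrt m$ causes a uniformly small error when $R$ is large. After clipping, the map $(h,u)\mapsto D(h)W_\ell u$ is $O(R)$-Lipschitz. Thus $U_\ell$ is thin. By induction, $\sup_{u\in U_T}\|u\|\le\sigma^T+o(1)$.

By the chain rule, $\partial h_u^T/\partial x_v$ is a sum over walks of length $T$. Each term is the weight of the walk times a product $D(h_T)W_T\cdots D(h_1)W_1$ with $h_\ell\in H_\ell$. This block therefore has norm at most $(\widehat A^{\,T})_{uv}(\sigma^T+o(1))$, where $\widehat A^{\,T}$ is the $T$-th power. Since $\|\widehat A\|\le1$, the upper bound follows.

For the lower bound, take a perfect matching on $N$ nodes with zero features, and add $\epsilon v/\sqrt N$ to each node for a fixed unit vector $v$. As $N\to\infty$, the output change tends to $\epsilon\|W_T\cdots W_1v\|$, which is $\epsilon(\sigma^T+o(1))$. ∎

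### D.2 Proof of Theorem 8

Let $\mathcal S_\ell$ be the set of unit vectors in $K_\ell$. Let $U_\ell$ be the set of vectors $J_\ell(a_{\ell-1})\cdots J_1(a_0)v$ with regular $a_i$ and $\|v\|=1$. Both sets depend only on $W_1,\dots,W_\ell$. We prove by induction that they are thin, starting from the unit sphere $\mathcal S_0=U_0$.

Fact 2, applied to $s_+$ and to $1+s_+$, gives

$$m^{-1/2}\langle\mathbf 1,\Phi_\ell(a)\rangle=\sigma/\sqrt{2\pi}+o(1)\qquad\text{uniformly on }\mathcal S_{\ell-1}.$$

The convex hull of $\Phi_\ell(\mathcal S_{\ell-1})$ is therefore at distance at least $\sigma/3$ from the origin, and it is thin by Fact 1. Its radial projection is $\mathcal S_\ell$, which is thus nonempty and thin.

Almost surely no row of $W_\ell$ vanishes on $V_{\ell-1}\neq\{0\}$. Regular points are then nonzero, and by homogeneity we may take them in $\mathcal S_{\ell-1}$. The vector $J_\ell(a)u$ has the form $\Psi(a,u)$ for $\chi(s,t)=t\,\mathbf 1\{s>0\}$. This function is not Lipschitz, but

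$$\chi_R(s,t)=\operatorname{sign}(t)\min(|t|,Rs_+),\qquad e_R(s,t)=(|t|-R|s|)_+$$

are Lipschitz and satisfy $|\chi-\chi_R|\le e_R$. Moreover,

$$e_R(s,t)\le|t|\big(\mathbf 1\{|s|\le R^{-1/2}\}+\mathbf 1\{|t|\ge R^{1/2}\}\big).$$

By Cauchy–Schwarz, $\mathbb E\,e_R(\langle g,a\rangle,\langle g,u\rangle)^2\to0$ as $R\to\infty$, uniformly over unit $a$ and bounded $u$.

Apply Fact 2 to $\chi_R$ and $e_R$ on $\mathcal S_{\ell-1}\times U_{\ell-1}$, and then let $R\to\infty$. This shows that $U_\ell$ is thin and that, uniformly,

$$\|J_\ell(a)u\|^2=\mathbb E\big[\langle g,u\rangle^2\mathbf 1\{\langle g,a\rangle>0\}\big]+o(1)=\tfrac{\sigma^2}2\|u\|^2+o(1).$$

The last equality uses the symmetry $g\mapsto-g$. Hence $\theta\to(\sigma/\sqrt2)^T$.

Finally, Fact 2 gives $\|\Phi_\ell(a)\|=\sigma/\sqrt2+o(1)$ uniformly on $\mathcal S_{\ell-1}$. On a single edge with zero features, the attack that adds $\epsilon v/\sqrt2$ to both nodes, with $\|v\|=1$, therefore attains the same limit. ∎

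## E Proof of Proposition 9

We may assume $N>2T$. Each $\Phi_\ell$ is onto, and every sign pattern occurs at a regular point. By convexity in each mask, every product $D_TW_T\cdots D_1W_1$ with mask entries in $[\alpha,1]$ has norm at most $\theta$.

Let $p_0,\dots,p_{T-1}$ be the path, with $p_0$ in the clique. Let $Q$ be the other $N$ clique nodes, and give them zero features. Their common aggregate at layer $\ell$ depends only on $x_{p_0},\dots,x_{p_\ell}$. The feature $x_{p_\ell}$ enters only along the shortest path, through a composition of invertible affine maps and the maps $\Phi_1,\dots,\Phi_\ell$. This composition is onto. Given $M=J_T(a_{T-1})\cdots J_1(a_0)\in\mathcal M$, we can therefore choose the path features successively so that these aggregates equal $a_0,\dots,a_{T-1}$.

Add $sv$ to the features of $Q$, where $\|v\|=1$ and $s>0$ is small enough that no sign pattern on $Q$ changes. At every node and layer, the change of state is $DW_\ell$ times the change of aggregate, where $D$ contains secant slopes in $[\alpha,1]$. The output change at $u\in Q$ is thus a weighted sum, over walks of length $T$ from $u$ to $Q$, of masked products applied to $sv$.

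By symmetry, these walks have total weight $\mathbf 1_Q^\top\widehat A^{\,T}\mathbf 1_Q/N\le1$. The walks that stay in $Q$ have total weight $w=(1-1/N)^T\ge1-T/N$, and each of them has product $M$. The output at every $u\in Q$ therefore changes by at least

$$s\big(w\|Mv\|-(1-w)\theta\big).$$

The attack has norm $s\sqrt N$. By homogeneity, we may rescale the clean and attacked features together so that this norm equals $\epsilon$. Taking the supremum over $M$ and $v$ gives a risk of at least $(2w-1)\epsilon\theta\ge(1-2T/N)\epsilon\theta$. ∎
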